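\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\HH}{\mathcal{H}^2}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sz}{\mathcal{S}_0}
\newcommand{\nn}{\mathbf{n}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Optimal dendrites in three dimensions]{Optimal Passive Dendrites in Three Dimensions: Trees and Rall's Rule in the Limit of Small Leak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Why should a dendrite be a tree of round cables? We look for the passive cell of least membrane area which joins a soma to finitely many synapses with prescribed bounds on the steady attenuation. All Lipschitz domains of $\R^3$ compete. As the membrane conductance tends to zero, we find the sharp asymptotics of the least area. We prove that almost optimal cells converge, up to a subsequence, to a finite tree of straight cables with explicit profiles, whose sections are circular wherever branches do not overlap. At each branch point the radii satisfy $\sum a_k^{3/2}\le a_0^{3/2}$, which is one half of Rall's rule, and away from the synapses the defect is given by an exact formula. Finally, for $N$ synapses in a fixed cube with a common attenuation bound, the limiting area is of order $(\log N)^3$ if they form a cubic grid, and is bounded if they are coplanar.
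\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Cable theory describes a dendrite as a tree of thin tubes with circular sections. One often adds the rule of W. Rall \cite{Rall}, namely $a_0^{3/2}=\sum a_k^{3/2}$, between the radius of a mother branch and those of its daughters. Can these features be deduced from the requirement that a cell transmit its signals with little membrane?

A. Henrot and Y. Privat \cite{HP} proposed to test such principles by solving the corresponding shape optimization problem. They studied attenuation under an area constraint for one fiber of revolution; see also \cite{P}, and \cite{MNP} for cooling fins. Optimal tapers on a given tree, with a volume cost, were obtained numerically in \cite{CBS} and through an asymptotic approximation in \cite{BC}. D. Chklovskii and A. Stepanyants \cite{CS} derived branching laws for axons and, neglecting reflections at the branch points, suggested the exponent $5/2$ for dendrites. For pipes without leak, optimal networks are known to be trees, see E. Gilbert \cite{Gil} and M. Durand \cite{Dur}. The surface minimization of \cite{Meng} is three-dimensional but purely geometric.

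All these works assume a tube or a network of tubes from the start. Here we keep the criterion and the cost of \cite{HP}, and we make no assumption on the symmetry, the thickness or the topology of the cell.

\subsection{The mathematical model}
Let $R_a$ be the resistivity of the cytoplasm and $G_m$ the membrane conductance. We take as unit of length the distance $\ell_0$ to be covered, and we set $\e=2R_aG_m\ell_0$. The values $R_a=0.1$ k$\Omega$cm, $G_m=0.1$ mS/cm$^2$ and $\ell_0=500\,\mu$m give $\e=10^{-3}$.

The soma is the ball $B_\e$ of center $0$ and radius $\e^{2/3}$ (that is, $5\,\mu$m in this example). A \emph{cell} is a bounded Lipschitz domain $\Omega\subset\R^3$ containing $B_\e$. Its steady potential $v_\Omega$ solves
\begin{equation}\label{pde}
v=1\ \text{ in }B_\e,\qquad \Delta v=0\ \text{ in }\Omega\setminus\overline{B_\e},\qquad
\partial_\nu v+\tfrac\e2\,v=0\ \text{ on }\partial\Omega\setminus\overline{B_\e}.
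\end{equation}
Precisely, $v_\Omega$ minimizes $\int_\Omega|\nabla v|^2+\frac\e2\int_{\partial\Omega}v^2$ among the functions of $H^1(\Omega)$ equal to $1$ in $B_\e$. By truncation, $0\le v_\Omega\le1$. The number $1/v_\Omega(x)$ is the attenuation in space of \cite{HP}. By reciprocity, $v_\Omega(x)$ is also the fraction of a charge injected at $x$ which reaches the clamped soma.

\subsection{The optimization problems}
We fix distinct points $x_1,\dots,x_N$ of $\R^3\setminus\{0\}$, the synapses, and thresholds $\tau_1,\dots,\tau_N\in(0,1)$.

\subsubsection{The problem for cells}
Let $\mathcal A_\e$ be the class of cells such that $x_i\in\Omega$ and $v_\Omega(x_i)\ge\tau_i$ for all $i$. We study
$$\mathcal S_\e:=\inf\{\HH(\partial\Omega):\ \Omega\in\mathcal A_\e\}.$$

\subsubsection{The problem for trees}
A \emph{cable tree} $\T$ is a finite rooted tree whose edges are segments of $\R^3$, with root at $0$. Distinct edges may cross or overlap in space without electrical contact. A prime denotes the derivative in the arclength $s$, directed towards the root. The tree carries a radius $a$ and a potential $v$, both smooth on each closed edge. The radius is positive except possibly at the leaves. The potential is positive, continuous on $\T$, equal to $1$ at the root, and satisfies
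\begin{equation}\label{cable}
(a^2v')'=av .
\end{equation}
The current $I=a^2v'$ vanishes at the leaves and obeys Kirchhoff's law at the other vertices, except the root. The physical radius is $\e a$.

The tree is \emph{admissible} if each $x_i$ is the position of a marked vertex at which $v\ge\tau_i$. This vertex is called \emph{saturated} if $v=\tau_i$ there. We set
$$\Sz:=\inf\Big\{\int_\T a\,ds:\ \T\text{ admissible}\Big\}.$$

\subsubsection{The main results}
\begin{theorem}\label{main}
We have $\mathcal S_\e=2\pi\e\,(\Sz+o(1))$ as $\e\to0$. Moreover, let $\e\to0$ along a sequence, and let $\Omega_\e\in\mathcal A_\e$ satisfy $\HH(\partial\Omega_\e)/(2\pi\e)\to\Sz$. Then there is an optimal cable tree $\T$ such that, along a subsequence:
\begin{enumerate}
\item for every bounded continuous function $\psi$ on $\R\times\R^3$,
$$\frac1{2\pi\e}\int_{\partial\Omega_\e}\psi(v_{\Omega_\e},x)\,d\HH\longrightarrow\int_\T\psi(v,x)\,a\,ds;$$
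\item $v_{\Omega_\e}\to0$ uniformly on the part of $\Omega_\e$ outside any neighborhood of $\T$;
\item let $L$ be a closed segment interior to an edge, and $Z$ a closed circular cylinder of axis $L$ which meets no other edge. Then the section of $\Omega_\e\cap Z$ at abscissa $s$ differs from a disc of radius $\e a(s)$ by a set whose area, divided by $\e^2$, tends to $0$ in measure on $L$.
\end{enumerate}
\end{theorem}

At a vertex which is neither the root nor a leaf, we use the index $0$ for the mother edge and $k\ge1$ for the daughters. Let $\nn_k$ be the unit vectors along these edges, pointing away from the vertex. We set $\beta_k=I_k/(v\,a_k^{3/2})$. This is the input conductance of the $k$-th subtree, divided by that of a semi-infinite cylinder of radius $a_k$.

\begin{theorem}\label{trees}
The infimum $\Sz$ is attained. Every optimal tree has at most $2N$ vertices, unmarked vertices of degree two being suppressed, and has the following properties.
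\begin{enumerate}
\item On each edge, $a(s)=\bar a+c_1\cosh(s/\sqrt{\bar a})+c_2\sinh(s/\sqrt{\bar a})$ for some constants $\bar a>0$, $c_1$, $c_2$. Each leaf is saturated and is a conical tip: $a=0$ and $a'>0$ there.
\item At each vertex other than the root and the leaves,
\begin{equation}\label{rall1}
\sum_{k\ge1}a_k^{3/2}\le a_0^{3/2}.
\end{equation}
\item If this vertex is not saturated, then
\begin{equation}\label{rall2}
a_0^3=\Big(\sum_{k\ge1}a_k^{3/2}\beta_k\Big)\Big(\sum_{k\ge1}a_k^{3/2}\beta_k^{-1}\Big),
\qquad \sum_{k\ge0}a_k\nn_k=0 .
\end{equation}
\end{enumerate}
\end{theorem}

Thus, at a branch point which is not saturated, Rall's rule holds exactly if and only if the daughters have equal $\beta_k$. If these numbers differ by a factor at most $\kappa$, Kantorovich's inequality gives
$$\frac{2\sqrt\kappa}{1+\kappa}\le a_0^{-3/2}\sum_{k\ge1}a_k^{3/2}\le1 .$$
A mismatch by a factor $2$ therefore changes the rule by less than $6\%$. The angle condition in \eqref{rall2} is the one known for pipes without leak \cite{Dur}.

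The last result concerns the limit problem, so that $\e\to0$ is taken before $N\to\infty$.

\begin{theorem}\label{many}
Suppose that $N\ge2$, that the synapses lie in $(0,1]^3$ and that all $\tau_i$ equal $\tau$. There are constants $c,C>0$, depending only on $\tau$, such that:
\begin{enumerate}
\item $\Sz\le C(\log N)^3$ in all cases, and $\Sz\le C$ if the synapses are coplanar;
\item $\Sz\ge c(\log N)^3$ for the grid $\{\frac1n,\frac2n,\dots,1\}^3$, where $N=n^3$.
\end{enumerate}
\end{theorem}

We do not address the existence of an optimal cell for a fixed $\e>0$.

\subsection{Notation}
\begin{center}
\begin{tabular}{ll}
$(t,x)$ & a point of $\R\times\R^3$; the \emph{level} $t$ is a value of the potential,\\
$o$, $\dot f$ & the point $(1,0)$, and the derivative of $f$ with respect to $t$,\\
$\tau_*$ & the smallest of the thresholds $\tau_i$,\\
$\|\mu\|$ & the total variation of a measure $\mu$,\\
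$P(E)$, $P(E;\Omega)$ & the perimeter of $E$ in $\R^3$, and in $\Omega$.
\end{tabular}
\end{center}
For perimeters, traces, slicing and the coarea formula we refer to \cite{AFP}.

\section{Minimization among trees}\label{sec2}

\subsection{A change of variable}
On a cable tree, $v$ increases strictly towards the root. We can thus parametrize each edge by the level $t=v$, as a curve $\gamma(t)$. Then $a^2=I|\dot\gamma|$, and \eqref{cable} becomes $\frac{d}{dt}\sqrt I=\frac t2|\dot\gamma|^{3/2}$. This suggests a larger class.

A \emph{skeleton} $G$ is a finite rooted tree with $N$ marked vertices. Each vertex $p$ has a level $t_p\in(0,1]$ and a position in $\R^3$, the root being at $o$. The edge $e$ from $p$ to its parent $p'$ has $t_p\le t_{p'}$, and it carries a curve $\gamma_e\in W^{1,3/2}([t_p,t_{p'}];\R^3)$ joining their positions. We put $w_e=|\dot\gamma_e|^{3/2}$. Starting from the leaves, we define $u_e\ge0$ and $I_e=u_e^2$ by
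\begin{equation}\label{state}
\dot u_e=\frac t2\,w_e,\qquad I_e(t_p)=\sum_{f\text{ daughter of }e}I_f(t_p).
\end{equation}
The area measure and the area of $G$ are given by
$$\int\psi\,d\sigma_G=\sum_e\int\psi(t,\gamma_e)\,u_ew_e\,dt,\qquad S(G)=\|\sigma_G\| .$$
The skeleton is admissible if its $i$-th marked vertex has position $x_i$ and level at least $\tau_i$, for each $i$.

Every cable tree is a skeleton, with $S=\int a\,ds$. Conversely, a skeleton whose edges are segments run with a smooth positive speed is a cable tree, with $a=u|\dot\gamma|^{1/2}$.

Let $\mathcal I(t)$ be the sum of the currents at level $t$. Since $\dot{\mathcal I}=t\sum u_ew_e$, an integration by parts gives
\begin{equation}\label{area}
S(G)=\mathcal I(1)+\int_0^1\mathcal I(t)\,\frac{dt}{t^2}.
\end{equation}

\subsection{Existence of a minimizer}
\begin{lemma}\label{compact}
Let $G_n$ be skeletons of bounded area, with at most $2N$ vertices and with all leaves marked. Suppose that the distance from the $i$-th marked vertex to $[\tau_i,1]\times\{x_i\}$ tends to $0$, for each $i$. Then a subsequence converges uniformly to an admissible skeleton $G$, and $S(G)\le\liminf S(G_n)$. If $S(G_n)\to S(G)$, then $w_{n,e}\to w_e$ in $L^1$, the currents converge, and $\sigma_{G_n}\rightharpoonup\sigma_G$.
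\end{lemma}

\begin{proof}
We may assume that the marked abstract tree is fixed, and that the levels exceed $\tau_*/2$ and converge. We extend the curves by constants to $[\tau_*/2,1]$. The numbers $c_{n,e}=\int\frac t2w_{n,e}\,dt$ are at most $\sqrt{S(G_n)}$. So, along a subsequence, they converge, and the curves converge weakly in $W^{1,3/2}$ and uniformly. The limit $G$ is admissible. By convexity and by induction from the leaves, $c_e\le\lim c_{n,e}$ and $I_e\le\liminf I_{n,e}$. The inequality follows from \eqref{area} and Fatou's lemma.

If the areas converge to $S(G)$, then $\mathcal I_n(1)\to\mathcal I(1)$. Now $\mathcal I(1)$ is a continuous function of the $c_e$, strictly increasing in each of them. Hence $c_{n,e}\to c_e$. By uniform convexity, $\dot\gamma_{n,e}\to\dot\gamma_e$ strongly in $L^{3/2}$, which gives the remaining claims.
\end{proof}

Deleting an edge which ends at an unmarked leaf does not increase $S$, and unmarked vertices with a single daughter can be suppressed. After these operations at most $2N$ vertices remain. Therefore $S$ has a minimizer among admissible skeletons.

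\subsection{The optimality conditions}\label{optim}
We now prove Theorem \ref{trees}. Let $G$ be any minimizing skeleton. We contract the edges whose interval is a point. We also delete the parts where the current vanishes. The curves are constant there, so their marks can be moved upwards without changing position. These operations change neither $\sigma_G$ nor the nonzero currents. Now $u>0$ except at the leaves, and all leaves are marked, by minimality.

\subsubsection*{The adjoint state}
We define $y_e$, starting from the root, by
$$\dot y_e=-\tfrac12w_e,\qquad y=0\text{ at the root},\qquad y/u\text{ continuous at the inner vertices},$$
and we set $\varphi=u+ty$. Then $y\ge0$ and $\dot\varphi=y$. Moreover $\varphi>0$ on each closed edge, because $y>0$ at the leaves.

Let us perturb $w$ by $\delta w$, and the coefficient $t$ in \eqref{state} by $\delta t$. The area is differentiable, since $u>0$ at the inner vertices. On each edge,
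$$\int w\,\delta u\,dt=-\big[2y\,\delta u\big]+\int y\,(t\,\delta w+w\,\delta t)\,dt .$$
The boundary terms vanish at the root and at the leaves. They cancel at the inner vertices, where $2y\,\delta u=(y/u)\,\delta I$. Thus
\begin{equation}\label{first}
\delta S=\sum_e\int(\varphi_e\,\delta w_e+y_ew_e\,\delta t)\,dt .
\end{equation}

\subsubsection*{The edges}
Varying $\gamma_e$ with fixed ends shows that $\varphi|\dot\gamma|^{-1/2}\dot\gamma$ is a constant vector. So a nonconstant edge is a segment, run at the speed
\begin{equation}\label{speed}
|\dot\gamma|=H^2/\varphi^2,\qquad H=H_e>0 .
\end{equation}
By bootstrapping, $u$, $y$ and $\gamma$ are smooth on the closed edge.

There is no constant edge. Otherwise, take one with no other constant edge below it. It has daughters, since its current is positive. We extend them by constants over its interval, and we contract it. The area is unchanged and no mark is lowered. So we obtain a minimizer which violates \eqref{speed}. Consequently $G$ is a cable tree, and
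\begin{equation}\label{equal}
\Sz=\min\{S(G):\ G\text{ admissible skeleton}\}.
\end{equation}
In particular, every optimal cable tree is a minimizing skeleton.

By \eqref{speed}, we have $a=Hu/\varphi$, $w=H^3/\varphi^3$ and $\frac{d}{dt}(\varphi w)=-2yw$. Since $\frac d{ds}=\frac{\varphi^2}{H^2}\frac d{dt}$, we obtain
$$a'=\frac1H\Big(\frac t2\varphi w-uy\Big),\qquad
a''=\frac{\varphi^2w}{H^3}\,(2u-\varphi)=\frac{2a}H-1 .$$
This is the announced profile, with $\bar a=H/2$. At a leaf $u=0$, so that $a=0$ and $a'>0$.

\subsubsection*{The vertices}
Let $p$ be a vertex other than the root. Let $\xi$ be affine in $t$ on each edge, equal to $1$ at $p$ and to $0$ at the other vertices. We replace each level $t$ by $t+\lambda\xi$. In the old parameter, $w$ becomes $w(1+\lambda\dot\xi)^{-1/2}$. By \eqref{first},
$$\frac{dS}{d\lambda}\Big|_{\lambda=0}=-\frac12\sum_e\int\frac{d}{dt}(\varphi w\xi)\,dt
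=\frac12\Big(\varphi_0w_0-\sum_{k\ge1}\varphi_kw_k\Big).$$
This number is nonnegative, and it vanishes unless $p$ is saturated. At a leaf it is positive, so the leaves are saturated. At an inner vertex, $q=\varphi/u$ has the same value on all adjacent edges, and $\varphi w=qa^3/I$. Hence
$$\frac{a_0^3}{I_0}\ge\sum_{k\ge1}\frac{a_k^3}{I_k},$$
with equality unless $p$ is saturated. We multiply by $I_0=\sum_{k\ge1} I_k$. This gives the first formula of \eqref{rall2}, and the Cauchy--Schwarz inequality gives \eqref{rall1}.

Finally, suppose that $p$ is not saturated, and move it by a small vector $h$. If $p$ carries the $i$-th mark, we attach to it a new straight edge starting from $(\tau_i,x_i)$. By \eqref{state}, this edge changes the area by $O(|h|^3)$. So \eqref{first} gives $\sum_{k\ge0}H_k\nn_k=0$. Since $H_k=qa_k$, Theorem \ref{trees} is proved. \qed

\begin{remark}
Let $N=1$ and $\ell=|x_1|$. The tree is one segment, and $a=2\bar a$ at the root because $y=0$ there. With $\omega=\bar a^{-1/2}$ and $s$ measured from the tip, we find
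$$a=\bar a\Big(1+\frac{\sinh(\omega(s-\ell/2))}{\sinh(\omega\ell/2)}\Big),\qquad
v=\frac{\cosh(\omega s/2)}{\cosh(\omega\ell/2)\cosh(\omega(\ell-s)/2)} .$$
Thus $\Sz=\ell/\omega^2$, where $1/\tau_1=\frac12(1+\cosh\omega\ell)$. The cylinder of the same area has the larger attenuation $\cosh\omega\ell$.

This disagrees with \cite[Theorem 1.1(2)]{HP}, according to which the thinnest admissible cylinder is optimal. That statement cannot hold as written, since the attenuation of a cylinder decreases with its radius. Its proof treats the length $\int_0^\ell a^{-2}$ as independent of $a$.
\end{remark}

\begin{remark}
Branch points do occur. Let $N=2$, $\tau_1=\tau_2$ and $|x_1|=|x_2|$. As $x_2\to x_1$, both synapses can be served with almost the area needed for one, so two separate fibers are not optimal. An unbranched fiber through both would have a corner at a vertex which is not saturated, contrary to \eqref{rall2}.
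\end{remark}

\section{Minimization among cells}

\subsection{Introduction}
This section contains the proof of Theorem \ref{main}. The bound $\limsup\mathcal S_\e/(2\pi\e)\le\Sz$ is obtained by thickening a tree, see Appendix \ref{app}. For the converse, we take any sequence $\Omega=\Omega_\e\in\mathcal A_\e$ with $\HH(\partial\Omega)\le C\e$, and we write $v=v_\Omega$. No uniform Poincar\'e inequality is available on these domains. We proceed as follows.
\begin{description}
\item[1st step] Using the potential as a time variable, we turn \eqref{pde} into a continuity equation whose source is the membrane.
\item[2nd step] We cut $\Omega$ along level sets of $v$. This adds almost no area, and it leads to a sharp inequality between current, speed and area.
\item[3rd step] We show that the limit membrane still reaches the synapses.
\item[4th step] From the limit flow, which may have infinitely many branches and loops, we extract a skeleton of no larger area, up to an arbitrarily small error.
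\item[5th step] We conclude, and we study the case of equality.
\end{description}
A limit of a similar form, in which a space coordinate plays the role of time, was derived for superconductors in \cite{CGOS}.

\subsection{Use of the potential as a time variable}
The isoperimetric inequality, a comparison of $v$ with the constant $1$, and the Cauchy--Schwarz inequality give in turn
\begin{equation}\label{apriori}
|\Omega|\le C\e^{3/2},\qquad\int_\Omega|\nabla v|^2\le C\e^2,\qquad\int_\Omega|\nabla v|\le C\e^{7/4}.
\end{equation}
Let $m_\e$, $J_\e$, $\sigma_\e$ be the images under $x\mapsto(v(x),x)$ of the measures
$$\frac{|\nabla v|^2}{\pi\e^2}\,dx|_\Omega,\qquad\frac{\nabla v}{\pi\e^2}\,dx|_\Omega,\qquad\frac1{2\pi\e}\,\HH|_{\partial\Omega}.$$
Then $\|m_\e\|+\|\sigma_\e\|\le C$, while we only know that $\|J_\e\|\le C\e^{-1/4}$. The test function $\psi(v(x),x)$ gives
\begin{equation}\label{weak}
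\int\partial_t\psi\,dm_\e+\int\nabla_x\psi\cdot dJ_\e+\int t\psi\,d\sigma_\e\quad
\begin{cases}=0&\text{if }\psi=0\text{ on }\{1\}\times B_\e,\\ \ge0&\text{if }\psi\ge0.\end{cases}
\end{equation}
For the second line, note that $\min(v+\lambda\psi,1)$ is a competitor for $\lambda>0$, and that its energy is at most that of $v+\lambda\psi$. Taking $\psi$ independent of $x$, we see that $m_\e=m_{\e,t}\,dt$ on $(0,1)\times\R^3$, that $m_\e$ vanishes elsewhere, and that
\begin{equation}\label{marg}
m_{\e,t}(\R^3)=\int_{\{t'<t\}}t'\,d\sigma_\e\le C .
\end{equation}

We shall use two facts on perimeters. First, let $A(s)$ be the area of the section of a bounded set $E$ by the plane $\{x\cdot\nn=s\}$, where $|\nn|=1$. Slicing and the planar isoperimetric inequality give
\begin{equation}\label{slice}
\int_\R2\sqrt{\pi A(s)}\,ds\le P(E).
\end{equation}
Second, the trace of $f\in H^1(\Omega)$ is its approximate limit at almost every point of $\partial\Omega$. So the reduced boundary of $\{x\in\Omega:\ t<f\le t'\}$ meets $\partial\Omega$ only where $t\le f\le t'$, up to an $\HH$-null set.

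\subsection{An isoperimetric inequality for the current}
\begin{lemma}\label{key}
Let $U\Subset U'$ be concentric open cubes of $\R^3$. Let $T$ be an interval and $T_\e$ its closed $\sqrt\e$-neighborhood. Put $\Lambda=\operatorname{ess\,sup}_{t\in T}m_{\e,t}(U)$. If $\chi\in C^1_c(\R\times U)$ and $0\le\chi\le1$, then
$$\Big|\int_{T\times U}\chi\,dJ_\e\Big|^3\le\Big(\sigma_\e(T_\e\times U')+C\e^{1/4}\Big)^2
\Big(\Lambda\,m_\e(T\times U)+C\|\chi\|_{C^1}\e^{1/4}\Big),$$
where $C$ does not depend on $\e$, $T$ or $\chi$.
\end{lemma}

\begin{proof}
By \eqref{apriori} and the coarea formula, we can choose levels $t_k=t_0+k\sqrt\e$, $k\in\mathbb Z$, not charged by $\sigma_\e$, and a cube $U\subset U''\Subset U'$, such that
$$\sum_kP(\{v>t_k\};\Omega)\le C\e^{5/4},\qquad\HH(\Omega\cap\partial U'')\le C\e^{3/2}.$$
We keep the indices for which $T^k=T\cap(t_k,t_{k+1})$ is not empty, and we put $E_k=\Omega\cap U''\cap\{t_k<v\le t_{k+1}\}$. Fix a unit vector $\nn$, and let $\pi\e^2\alpha_k(s)^2$ be the area of $E_k\cap\{x\cdot\nn=s\}$. The two facts above give
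\begin{equation}\label{suma}
\sum_k\int\alpha_k\,ds\le\frac1{2\pi\e}\sum_kP(E_k)\le\sigma_\e(T_\e\times U')+C\e^{1/4}.
\end{equation}
With $\Sigma_k(s)=\Omega\cap U\cap\{v\in T^k,\ x\cdot\nn=s\}$, we define
$$F_k(s)=\frac1{\pi\e^2}\int_{\Sigma_k(s)}\chi(v,x)\,\nabla v\cdot\nn\,d\HH,\qquad
\mathcal E_k(s)=\frac1{\pi\e^2}\int_{\Sigma_k(s)}|\nabla v|^2\,d\HH .$$
Then $F_k^2\le\alpha_k^2\mathcal E_k$. Moreover $\int\mathcal E_k=m_\e(T^k\times U)\le C\sqrt\e$, by \eqref{marg}.

We next apply \eqref{weak} to $\psi=g(t)f(x\cdot\nn)\chi\ge0$. Here $g$ rises from $0$ to $1$ and returns to $0$ inside $T^k$, and $f$ decreases linearly from $1$ to $0$ on $[s,s+\delta]$ and is constant on either side. The term containing $\dot g$ is at most $\Lambda$. Letting $g\uparrow1$ inside $T^k$ and then $\delta\to0$, we get for almost every $s$
$$F_k(s)\le\Lambda+\omega_k,\qquad\omega_k:=\|\chi\|_{C^1}\,(m_\e+|J_\e|+\sigma_\e)(T^k\times\R^3).$$
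Hence $F_k\le\alpha_k^{2/3}\big((\Lambda+\omega_k)\mathcal E_k\big)^{1/3}$. The measure $J_\e$ charges no level, because $\nabla v=0$ almost everywhere on a level set. So H\"older's inequality gives
$$\nn\cdot\int_{T\times U}\chi\,dJ_\e=\sum_k\int F_k\le\Big(\sum_k\int\alpha_k\Big)^{2/3}
\Big(\Lambda\,m_\e(T\times U)+C\sqrt\e\sum_k\omega_k\Big)^{1/3}.$$
We conclude by \eqref{suma}, since $\sum\omega_k\le C\|\chi\|_{C^1}\e^{-1/4}$.
\end{proof}

Along a subsequence, $m_\e\rightharpoonup m=m_t\,dt$ and $\sigma_\e\rightharpoonup\sigma$ locally, with $m_t(\R^3)\le C$ and $\|\sigma\|\le\liminf\|\sigma_\e\|$. Lemma \ref{key} with $T=\R$ shows that $J_\e$ is locally bounded in the dual of $C^1$. It also shows that $\limsup|\int\chi\,dJ_\e|\le C\sup|\chi|$ for every test function, with $C$ independent of the support. So we may assume that $J_\e$ converges, as a distribution, to a finite vector measure $J$.

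Let $\theta$ be the density with respect to $m$ of the absolutely continuous part of $\sigma$, so that $\theta m\le\sigma$. Let
$$K(t,x)=m_t(\{x\})\le C$$
be the current through the point $(t,x)$.

\begin{lemma}\label{limit}
We have $J=b\,m$, where
\begin{equation}\label{sharp}
|b|^3\le K\theta^2\qquad m\text{-almost everywhere}.
\end{equation}
Moreover $\operatorname{div}_{t,x}(m,J)=t\sigma-\big(\int t\,d\sigma\big)\delta_o$ in $\R^4$.
\end{lemma}

\begin{proof}
Let $W=T\times U$ be the open cube of center $(t_0,x_0)$ and half side $\rho$. We only use values of $\rho$ for which $\partial W$ is null for $m+\sigma+|J|$. In Lemma \ref{key} we let $\e\to0$, then $U'\downarrow U$ and $\chi\uparrow\mathbf 1_W$. This gives
\begin{equation}\label{cube}
|J(W)|^3\le\Lambda_W\,\sigma(W)^2\,m(W),\qquad
\Lambda_W:=\limsup_{\e\to0}\ \operatorname*{ess\,sup}_{t\in T}m_{\e,t}(U)\le C .
\end{equation}
Besicovitch's differentiation theorem holds for cubes. Differentiating with respect to $m+\sigma+|J|$, we see that $J\ll m$. Differentiating with respect to $m$, we obtain \eqref{sharp}, provided that
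\begin{equation}\label{atom}
\limsup_{\rho\to0}\Lambda_W\le K(t_0,x_0)\quad\text{for almost every $t_0$ and every $x_0$}.
\end{equation}

Let $\zeta\in C_c^\infty(\R^3)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ near $x_0$. By \eqref{weak}, for almost all $t'<t$,
$$m_{\e,t}(\zeta)\le m_{\e,t'}(\zeta)+\int_{(t',t)\times\R^3}\nabla\zeta\cdot dJ_\e+\sigma_\e([t',t]\times\operatorname{supp}\zeta).$$
By Lemma \ref{key}, the middle term is at most $C_\zeta(t-t'+\e^{1/4})^{1/3}$. We average over $t'\in(t_0-2\rho,t_0-\rho)$ and find, for small $\rho$,
$$\Lambda_W\le\frac1\rho\int_{t_0-2\rho}^{t_0-\rho}m_t(\zeta)\,dt+C_\zeta\,\rho^{1/3}+\sigma([t_0-2\rho,t_0+\rho]\times\R^3).$$
For almost every $t_0$, the right-hand side tends to $m_{t_0}(\zeta)$. Using a countable family of functions $\zeta$ which contains cutoffs shrinking to any given point, we get \eqref{atom}.

Finally, the equality in \eqref{weak} passes to the limit if $\psi$ vanishes near $o$. It remains true if only $\psi(o)=0$. Indeed, cutting $\psi$ off in $B(o,r)$ produces an error at most $C(m+|J|)(B(o,r))+Cr$, and $m$ has no atom. So $\operatorname{div}(m,J)-t\sigma$ is a multiple of $\delta_o$. Its coefficient is determined by the fact that the total divergence of a finite measure is zero.
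\end{proof}

We choose finite Borel representatives of $b$ and $\theta\ge0$, and we set $b=0$ where \eqref{sharp} fails. Then \eqref{sharp} holds everywhere.

\subsection{The membrane reaches the synapses}
The current vanishes at a tip, so the constraints $v(x_i)\ge\tau_i$ could be lost in the limit. We exclude this by an iteration of De Giorgi's type, in the spirit of the density estimates of \cite{BL,CK}. Let $Q_r$ be the closed cube of center $x_0$ and half side $r$.

\begin{lemma}\label{clear}
For each $\rho\in(0,\frac12)$ there is $c>0$ with the following property. Let $\e\le c$ and $\tau\in(2\rho,1)$, and let $x_0\in\Omega$ satisfy $|x_0|_\infty\ge3\rho$. If $\sigma_\e([\tau-2\rho,1]\times Q_{2\rho})\le c$, then $v(x_0)<\tau$.
\end{lemma}

\begin{proof}
Put $d(x)=\max(|x-x_0|_\infty,\ \tau-v(x))$ and $E_r=\{x\in\Omega:\ d<r\}$. We have
\begin{equation}\label{per}
P(E_r)\le\HH(\partial\Omega\cap\{d\le r\})+P(E_r;\Omega),\qquad
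\int_0^rP(E_{s};\Omega)\,ds\le\int_{E_r}(1+|\nabla v|).
\end{equation}
Let $Y(r)=P(E_r)/\e$. By \eqref{apriori}, there is $r_0\in(3\rho/2,2\rho)$ with $Y(r_0)\le2\pi c+C\sqrt c/\rho$.

Now let $\rho\le r-2\delta<r\le2\rho$, and write $P=P(E_r)$. Let $\nn$ be one of the six normals of the cube. By \eqref{slice}, the section of $E_r$ by $\{(x-x_0)\cdot\nn=s\}$ has area at most $P^2/(\pi\delta^2)$ for a set of $s\in(r-\delta,r)$ of measure at least $\delta/2$. We take a function of $s$ which decreases from $1$ to $0$, with constant slope on this set and zero slope elsewhere. The minimum $\eta$ of these six functions equals $1$ on $Q_{r-\delta}$, vanishes outside $Q_r$, and satisfies
$$\int_{E_r}|\nabla\eta|^2\le CP^2\delta^{-3}.$$
Let $f=(v-\tau+r)_+\le v$. For small $c$, the function $\eta^2f$ vanishes in $B_\e$. Using it as a test function in \eqref{pde}, we get
$$\int_\Omega\eta^2|\nabla f|^2+\e\int_{\partial\Omega}\eta^2vf\le4\int_\Omega f^2|\nabla\eta|^2\le CP^2\delta^{-3}.$$
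Where $d\le r-\delta$, we have $\eta=1$ and $v\ge f\ge\delta$. Together with the isoperimetric inequality, this gives
$$\HH(\partial\Omega\cap\{d\le r-\delta\})\le\frac{CP^2}{\e\delta^5},\qquad
\int_{E_{r-\delta}}|\nabla v|^2\le\frac{CP^2}{\delta^3},\qquad|E_r|\le CP^{3/2}.$$
If $Y(r)\le1$, then \eqref{per} yields $r'\in(r-2\delta,r-\delta)$ such that
$$Y(r')\le C\delta^{-5}\big(Y(r)^2+Y(r)^{3/2}+Y(r)^{7/4}\big)\le C\delta^{-5}\,Y(r)^{3/2}.$$
We iterate from $r_0$ with $\delta_n=2^{-n-3}\rho$. The radii $r_n$ stay above $\rho$, and $Y(r_n)\to0$ if $c$ is small enough. Hence $|E_\rho|=0$. If we had $v(x_0)\ge\tau$, the set $E_\rho$ would contain a neighborhood of $x_0$, since $v$ is continuous there.
\end{proof}

We apply the lemma at $x_0=x_i$ with $\tau=\tau_i$, and we let $\e\to0$ and then $\rho\to0$. It follows that
\begin{equation}\label{support}
\operatorname{supp}\sigma\ \text{ meets }\ [\tau_i,1]\times\{x_i\}\quad\text{for each }i .
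\end{equation}

\subsection{Extraction of a tree}
We use the following theorem of S. Smirnov \cite[Theorem C]{Smi}. Let $V$ be a finite vector measure on $\R^d$ whose divergence is a finite measure. Then $V=V_0+V_1$, with $|V|=|V_0|+|V_1|$ and $\operatorname{div}V_0=0$, and there is a measure $\Pi$ on simple oriented curves of finite length such that
$$V_1=\int[\gamma]\,d\Pi,\qquad|V_1|=\int|[\gamma]|\,d\Pi,\qquad|\operatorname{div}V_1|=\int|\operatorname{div}[\gamma]|\,d\Pi .$$
Here $[\gamma]$ is the unit tangent multiplied by the length measure on $\gamma$.

We call \emph{streamline from $(t_0,x)$} an absolutely continuous curve $\gamma:[t_0,1]\to\R^3$ such that
$$\gamma(t_0)=x,\qquad\gamma(1)=0,\qquad\dot\gamma=b(t,\gamma)\ \text{ a.e.},\qquad\int_{t_0}^1\theta(t,\gamma)\,dt<\infty .$$
By \eqref{sharp}, it belongs to $W^{1,3/2}$.

Let us take $V=(1,b)\,m$. Then $V_0=gV$ with $0\le g\le1$. A finite measure without divergence has integral zero, so $\int g\,dm=0$ and $V_0=0$. Almost every curve has its tangent directed along $(1,b)$ almost everywhere. The level is thus a function of arclength with positive derivative almost everywhere, and its inverse is absolutely continuous. Consequently $\Pi$-almost every curve is a graph over $t$, and
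\begin{equation}\label{super}
\int g\,dm=\iint g(t,\gamma(t))\,dt\,d\Pi(\gamma)\qquad\text{for all Borel }g\ge0 .
\end{equation}
By Lemma \ref{limit}, the curves end at $o$, and their starting points are distributed as $t\sigma$ on $\R^4\setminus\{o\}$. Taking $g=\theta$, we see that almost all of them are streamlines.

Along a streamline we define $z_\gamma\ge0$ by
\begin{equation}\label{zeq}
-\dot z_\gamma=\tfrac12(1+tz_\gamma)\,\theta(t,\gamma),\qquad z_\gamma(1)=0 .
\end{equation}
Let $z(t_0,x)\in[0,\infty]$ be the infimum of $z_\gamma(t_0)$ over the streamlines from $(t_0,x)$. It represents the marginal price of a current drawn at this point. It is an analogue, for leaky cables, of the landscape function of F. Santambrogio \cite{San}.

The pairs $(t_0,\gamma)$ which define streamlines form a Borel subset of $[0,1]\times W^{1,1}([0,1];\R^3)$, on which $z_\gamma(t_0)$ is Borel. So the sets $\{z<\lambda\}$ are analytic, and $z$ is universally measurable.

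\begin{lemma}\label{price}
We have $\int tz\,d\sigma\le\|\sigma\|$. Moreover, if a streamline satisfies $z_\gamma\le z+\eta$ at its starting point, then it does so at each of its points.
\end{lemma}

\begin{proof}
Along a streamline, put $\zeta(t)=z(t,\gamma(t))$ and $R(t)=\exp\big(\frac12\int_{t_0}^tr\,\theta(r,\gamma(r))\,dr\big)$. Streamlines can be concatenated, so \eqref{zeq} gives
\begin{equation}\label{dpp}
R(t)\zeta(t)\le R(t')\zeta(t')+\frac12\int_t^{t'}R\,\theta\qquad(t<t').
\end{equation}
Equality holds with $z_\gamma$ in place of $\zeta$. Thus $R\,(z_\gamma-\zeta)$ is nonnegative and nonincreasing. As $R$ is nondecreasing, the second claim follows.

Inequality \eqref{dpp} also holds for $\zeta_\lambda=\min(\zeta,\lambda)$, where $\lambda>0$. Hence $\zeta_\lambda$ has bounded variation, and $-d\zeta_\lambda\le\frac12(1+t\zeta_\lambda)\theta\,dt$. We integrate over $[t_0,1]$ and then with respect to $\Pi$. With $z_\lambda=\min(z,\lambda)$, formula \eqref{super} and $z(o)=0$ give
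$$\int tz_\lambda\,d\sigma\le\frac12\int(1+tz_\lambda)\,\theta\,dm\le\frac12\int(1+tz_\lambda)\,d\sigma .$$
We absorb the last term and let $\lambda\to\infty$.
\end{proof}

Fix $0<\eta<1/(2N)$. By Lemma \ref{price}, $z$ is finite $\sigma$-almost everywhere in $\{t>0\}$. By \eqref{support}, we can therefore choose points $p_i$, within $\eta$ of $[\tau_i,1]\times\{x_i\}$, and streamlines $\gamma_i$ from $p_i$ along which $z\le z_{\gamma_i}\le z+\eta$.

We keep the whole graph of $\gamma_1$. For $i=2,\dots,N$, we follow the graph of $\gamma_i$ until it first meets the part already kept. This produces a skeleton $G\subset\R^4$, marked at the $p_i$, with at most $2N$ vertices. Its edges are disjoint except at the vertices.

We give $G$ its own currents $I=u^2$, defined by \eqref{state}. They may be much larger than $K$. On each edge, \eqref{sharp} reads $w\le\theta\sqrt K$, so that
\begin{equation}\label{defect}
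D:=\tfrac12\theta\,(I+K)-uw\ \ge\ \tfrac12\theta\,\big(u-\sqrt K\big)^2\ge0 .
\end{equation}
Let $\sigma'\le\sigma$ be the restriction of $\theta m$ to $G$. On each edge it is the measure $\theta K\,dt$. We write $\int_G\cdots dt$ for the sum of the integrals over the edges.

\begin{lemma}\label{extract}
$\displaystyle(1-2N\eta)\,S(G)+\int_GD\,dt+\frac12\|\sigma-\sigma'\|\le(1+\eta)\|\sigma\|$.
\end{lemma}

\begin{proof}
On an edge which comes from the streamline $\gamma$, we have $\dot I=tuw$. By \eqref{zeq},
$$uw+\frac d{dt}(z_\gamma I)=(1+tz_\gamma)\big(uw-\tfrac12\theta I\big)=(1+tz_\gamma)\big(\tfrac12\theta K-D\big).$$
We integrate and sum over the edges. The boundary terms vanish at the leaves and at the root. At any other vertex, the values of $z_\gamma$ differ by at most $\eta$, Kirchhoff's law holds, and $I\le S(G)$. So the sum of the boundary terms is at least $-2N\eta\,S(G)$. Hence
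\begin{align*}
(1-2N\eta)\,S(G)+\int_GD\,dt&\le\frac12\int(1+\eta+tz)\,d\sigma'\\
&\le\frac12\int(1+\eta+tz)\,d\sigma-\frac12\|\sigma-\sigma'\| ,
\end{align*}
and Lemma \ref{price} concludes the proof.
\end{proof}

\subsection{Conclusion}
Let $G_n$ be the skeletons obtained for a sequence $\eta_n\to0$, and let $G$ be the limit given by Lemma \ref{compact}. By \eqref{equal} and Lemma \ref{extract},
\begin{equation}\label{chain}
\Sz\le S(G)\le\liminf S(G_n)\le\limsup S(G_n)\le\|\sigma\|\le\liminf\frac{\HH(\partial\Omega_\e)}{2\pi\e}.
\end{equation}
With Appendix \ref{app}, this proves that $\mathcal S_\e/(2\pi\e)\to\Sz$.

Suppose from now on that $\HH(\partial\Omega_\e)/(2\pi\e)\to\Sz$. Then all terms of \eqref{chain} are equal. By Section \ref{optim}, $G$ reduces to an optimal cable tree $\T$. Moreover $\int_{G_n}D\,dt\to0$ and $\|\sigma-\sigma_n'\|\to0$.

\subsubsection*{Claims (1) and (2)}
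By \eqref{defect},
$$|uw-\theta K|\le D+\tfrac12\theta|I-K|\le2D+\sqrt{2D\,\theta K}.$$
So $\|\sigma_{G_n}-\sigma'_n\|\to0$, and Lemma \ref{compact} shows that $\sigma=\sigma_G$. No mass escapes to infinity, since $\|\sigma_\e\|\to\|\sigma\|$. This proves (1). In particular, the mass of $\sigma_\e$ over the complement of any neighborhood of $\T$ tends to $0$. Claim (2) then follows from Lemma \ref{clear}.

\subsubsection*{The limit current}
We have $\theta\ge w/C$ on $G_n$. By \eqref{defect},
$$\int w_{n,e}\Big(u_{n,e}-\sqrt{K(t,\gamma_{n,e})}\Big)^2dt\to0 .$$
Now $w_{n,e}\to w_e$ in $L^1$, and $w_e>0$ almost everywhere on $\{I_e>0\}$ by Section \ref{optim}. So $K(t,\gamma_{n,e})\to I_e$ in measure on this set. The edges of $G_n$ being disjoint, Fatou's lemma gives $m\ge\sum_eI_e\,\delta_{\gamma_e(t)}\,dt$. Equality holds, because \eqref{marg} and (1) give $m_t(\R^3)\le\mathcal I(t)$.

Two absolutely continuous curves have the same derivative almost everywhere on the set where they coincide. By \eqref{super}, it follows that $b=\dot\gamma_e$ $m$-almost everywhere on each edge. In arclength, on an edge directed by $\nn$ towards the root, we have obtained
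\begin{equation}\label{ident}
m=I^2a^{-2}\,ds,\qquad J=I\,\nn\,ds .
\end{equation}

\subsubsection*{Claim (3)}
By \eqref{apriori}, we can squeeze $Z$ between two cylinders of axis $L$ whose lateral surfaces meet $\Omega_\e$ in an area $O(\e^{3/2})$. Their radii stay bounded below, and they stay away from the other edges. It is enough to treat each of them.

Let $\pi\e^2\alpha_\e(s)^2$ and $2\pi\e\lambda_\e(s)$ be the area and the perimeter of the section of $\Omega_\e$ in such a cylinder. Then $\alpha_\e\le\lambda_\e$, and $\limsup\int_L\lambda_\e\le\int_La$ by (1). Let $g$ be smooth, with $0\le g\le1$, $g=0$ near $0$ and $g=1$ on $[\tau_*/2,1]$. Let $\pi\e^2F_\e(s)$ and $\pi\e^2\mathcal E_\e(s)$ be the integrals of $g(v)\nabla v\cdot\nn$ and of $|\nabla v|^2$ over the section. Then $F_\e^2\le\alpha_\e^2\mathcal E_\e$.

By (2), $g(v)$ vanishes near the lateral surface for small $\e$. So, for $f\in C_c^1$ supported inside $L$, the function $g(v)f(x\cdot\nn)$, extended by zero outside the cylinder, is a test function. It gives $|\int f'F_\e|\le C\sup|f|$. Thus $F_\e$ has uniformly bounded variation. By \eqref{ident}, it converges to $I$ as a distribution, hence in $L^1(L)$. Put $a_\e=a\,|F_\e/I|^{2/3}$, which tends to $a$ in $L^1(L)$. By \eqref{ident} again,
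$$\int_L(\lambda_\e-\alpha_\e)+\int_L\Big(\alpha_\e+\frac{a_\e^3}{2\alpha_\e^2}-\frac32a_\e\Big)
\le\int_L\Big(\lambda_\e+\frac{a^3}{2I^2}\,\mathcal E_\e-\frac32a_\e\Big)\le o(1),$$
with the convention $0/0=0$. Both integrands on the left are nonnegative, and the second vanishes only for $\alpha_\e=a_\e$. Therefore $\alpha_\e$ and $\lambda_\e$ tend to $a$ in measure.

Finally, a planar set whose perimeter is $1+\delta$ times that of the disc of equal area differs from such a disc by at most $C\sqrt\delta$ times its area \cite{FMP}. This proves (3), and Theorem \ref{main}. \qed

\section{The case of many synapses}
We prove Theorem \ref{many}. The upper bound is a dyadic construction, as in Q. Xia \cite{Xia}. The lower bound involves the branched transport cost with exponent $2/3$, which is critical in $\R^3$.

\subsection{The upper bound}
Let $N_j$ be the number of half-open dyadic cubes of side $2^{-j}$ which contain a synapse. Put $\nu_j=2^{-j}N_j^{1/3}$ and $\nu=\sum_{j\ge1}\nu_j$. We join a corner of each such cube to the chosen corner of its parent, the unit cube being represented by the root. We stop at a generation which separates the synapses, and there we use the synapses in place of the corners.

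The edges of generation $j$ are run at constant speed over a common interval of levels, of length $\delta_j=(1-\tau)\nu_j/\nu$. This skeleton is admissible. Along each edge of generation $j$, $u$ increases by at most $C(8^{-j}/\delta_j)^{1/2}$. By Minkowski's inequality, $\sqrt{\mathcal I}$ increases across this generation by at most $C(\nu_j^3/\delta_j)^{1/2}\le C\nu_j\sqrt\nu$. By \eqref{area} and \eqref{equal},
$$\Sz\le\mathcal I(1)/\tau\le C\nu^3 .$$
Claim (1) follows, since $N_j\le\min(8^j,N)$ in general and $N_j\le C4^j$ for coplanar synapses.

\subsection{The lower bound}
We take an optimal tree and send a unit mass from its root, dividing it at each vertex in proportion to the currents. Let $\mu\le1$ be the mass carried by each edge. Along a path to the root, $u/\sqrt\mu$ is continuous, its derivative is $\frac t2w\mu^{-1/2}$, and its final value is $\sqrt{\mathcal I(1)}\le\sqrt{\Sz}$. By H\"older's inequality,
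\begin{equation}\label{path}
\int_{\rm path}\mu^{-1/3}\,ds\le M:=(4\Sz/\tau^2)^{1/3}.
\end{equation}
Averaging over the leaves with the weights $\mu$, we get $\int_\T\mu^{2/3}\,ds\le M$.

Let $\T_j$ be the union of the root and of the edges where $\mu\ge8^{-j}$. It is connected. Let $L_j$ be its length and $d_j(x)$ the distance from $x$ to $\T_j$. The path from $x_i$ to the root has length at least $d_j(x_i)$ outside $\T_j$. So the last two bounds give
$$\sum_{j\ge0}2^jd_j(x_i)\le2M\quad\text{for each }i,\qquad\sum_{j\ge0}4^{-j}L_j\le\frac43M .$$
The set $\T_j$ is covered by $C(1+2^jL_j)$ balls of radius $2^{-j}$. If $2^j\le n$, the proportion of grid points with $d_j<2^{-j}$ is thus at most $C(8^{-j}+4^{-j}L_j)$. Hence
$$\frac1N\sum_i2^jd_j(x_i)\ge1-C\,8^{-j}-C\,4^{-j}L_j .$$
Summing over these $j$, we find $\log_2n\le C(1+M)$. Since $M\ge1$ by \eqref{path}, claim (2) follows. \qed

\appendix
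\section{Thickening of a tree}\label{app}
We prove that $\limsup\mathcal S_\e/(2\pi\e)\le\Sz$. The passage to the limit is the usual one for thin networks \cite{KZ,RS}.

We start from an optimal tree, viewed as a skeleton, and make three small changes.
\begin{itemize}
\item We replace each level $t$ by $t+\eta(1-t)$, so that the constraints become strict.
\item We insert a vertex in each edge and move the unmarked vertices, except the root, into general position. The edges remain straight, and they now meet only at common vertices.
\item We start \eqref{state} from $u=\eta$ at the leaves.
\end{itemize}
The area changes as little as we wish. The radius $a=u|\dot\gamma|^{1/2}$ is now smooth and positive on each closed edge. The level function solves \eqref{cable} with a loss of current at the leaves. By the maximum principle, it lies below the solution $v^0$ with sealed leaves. Thus $v^0(x_i)>\tau_i$. The function $v^0$ is the unique minimizer of $\mathcal F(f)=\int_\T(a^2f'^2+af^2)\,ds$ among the functions of $H^1(\T)$ equal to $1$ at the root.

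Let $\Omega_\e$ be the union of $B_\e$, of the tubes of radius $\e a(s)$ around the edges, and of the balls of radius $R\e$ around the vertices other than the root. For $R$ large and $\e$ small, the tubes are disjoint outside the balls and cross the spheres transversally. So $\Omega_\e$ is a cell, and
$$\HH(\partial\Omega_\e)=2\pi\e\int_\T a\,ds+o(\e).$$
It remains to show that $v_\e=v_{\Omega_\e}$ satisfies $v_\e(x_i)\to v^0(x_i)$.

Let $f$ be Lipschitz on $\T$, constant near each vertex and equal to $1$ near the root. It extends to a competitor on $\Omega_\e$ of energy $\pi\e^2(\mathcal F(f)+o(1))$. By density, the energy of $v_\e$ is at most $\pi\e^2(\mathcal F(v^0)+o(1))$.

On each tube, put $\tilde v_\e(s,\xi)=v_\e(s,\e a(s)\xi)$ for $\xi$ in the unit disc. Then $\int|\partial_s\tilde v_\e|^2\le C$ and $\int|\nabla_\xi\tilde v_\e|^2\le C\e^2$. Along a subsequence, $\tilde v_\e$ converges weakly in $H^1$ to a function $v^*(s)$, and its means over the sections converge uniformly.

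In the ball around a vertex $p$, $v_\e$ is harmonic, so its mean is $v_\e(p)$. By Poincar\'e's inequality, the mean of $|v_\e-v_\e(p)|^2$ over this ball is $O(\e)$. Each adjacent tube fills a fixed fraction of the ball. Hence $v^*$ is continuous at $p$ and $v_\e(p)\to v^*(p)$. Also $v^*=1$ at the root, because the tubes start inside $B_\e$.

By lower semicontinuity and by compactness of the trace, $\mathcal F(v^*)\le\mathcal F(v^0)$. So $v^*=v^0$, the whole family converges, and $\Omega_\e\in\mathcal A_\e$ for small $\e$. \qed

\end{document}
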